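\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Worst-Case Delay and Stability of\\ Interleaved Length Rate Quotient Shapers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interleaved Length Rate Quotient (LRQ) shaper spaces the packets of many flows in a single FIFO queue. For token-bucket $(\sigma_f,\rho_f)$ inputs and shaping rates $r_f$, Jiang bounded its delay under the condition $\sum_f \rho_f/r_f\le 1$. Using the minimum packet lengths $m_f$, we prove a smaller bound, $\sum_f(\sigma_f-m_f)/r_f$, under a weaker closed-form condition. Under that condition the bound is the exact worst-case delay, provided that every burst $\sigma_f$ can be filled by packets of which the last has length $m_f$. A linear program gives a still weaker condition. For all flow parameters, this condition is also necessary up to a factor of two in the shaping rates, whereas the earlier one can lose a factor linear in the number of flows. For two flows, or any number of flows with equal $\sigma_f/\rho_f$, we obtain the exact stability region and the exact worst-case delay, provided that each flow's maximum packet length is at least twice its minimum. In general, we determine every finite worst-case delay to within three minimum-length packets per flow, and we show that deciding finiteness is strongly coNP-hard. The closed-form bound has a counterpart for interleaved token-bucket shapers.
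\end{abstract}

{\bf Keywords:} Interleaved Shaping; Length Rate Quotient (LRQ); Worst-Case Delay; Stability; Time-Sensitive Networking (TSN); Asynchronous Traffic Shaping

\section{Introduction}\label{sec-1}

An interleaved shaper enforces a separate traffic constraint on each of several flows while keeping all their packets in one queue. Specht and Samii \cite{SS16} introduced it in two versions, one based on the Length Rate Quotient (LRQ) and one on token buckets. The second underlies Asynchronous Traffic Shaping in Time-Sensitive Networking \cite{Qcr}. If the shaper follows a FIFO system and restores the constraints that the flows had on entering that system, the worst-case delay does not grow \cite{SS16, LB18}.

In other settings, a packet held at the head of the queue can be harmful, because it blocks all flows. Unbounded delay has been demonstrated for the token-bucket version under nonideal clocks \cite{TL20}, after packet elimination \cite{TML22}, and after non-FIFO systems \cite{TL23}. This raises the question of what the shaper guarantees as a stand-alone element, when each input flow $f$ is only known to be $(\sigma_f,\rho_f)$-constrained.

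The closest earlier result is Theorem 2 of Jiang \cite{Jiang21}. For an LRQ shaper with rates $r_f$, it states that if $\sum_f\rho_f/r_f\le1$, a packet of length $l$ from flow $g$ waits at most $\sum_f\sigma_f/r_f-l/r_g$. Later, Thomas and Le Boudec \cite[Theorem 5]{TL23} found a strict service curve for the token-bucket version. Its rate is at most $\min_f r_f$, so it yields a finite delay bound only when $\sum_f\rho_f\le\min_f r_f$, which is more restrictive than Jiang's condition. We know of no earlier improvement of Jiang's theorem, and of no converse to it.

This paper provides both. We first show that delay builds up along non-overlapping runs of packets, each run from one flow, and that the last packet of a run contributes nothing. Hence short runs waste tokens, while long runs take time and let the buckets of other flows overflow. Accounting for these losses gives the following results.
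\begin{itemize}
\item Jiang's bound decreases by one minimum-length packet for every other flow, and his condition can be weakened. Under the new condition, the resulting bound on the maximum delay is exact for flows that are packable in the sense of Section \ref{sec-2} (Theorem \ref{th-main}). Both gains can be linear in the number of flows.
\item A linear program computes a load $\Gamma$ such that the delay is bounded if $\Gamma\le1$ and unbounded if $\Gamma>2$. This holds for all flow parameters (Theorems \ref{th-lp} and \ref{th-conv}).
\item If each flow's maximum packet length is at least twice its minimum, the problem has a closed-form solution for two flows, and for any number of flows with equal $\sigma_f/\rho_f$ (Theorem \ref{th-exact}).
\item In general, a finite worst-case delay is determined to within three minimum-length packets per flow (Theorem \ref{th-finite}). Computing it exactly, or deciding whether it is finite, is intractable unless P${}={}$NP (Theorem \ref{th-hard}).
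\end{itemize}

Several techniques are borrowed. The decomposition into runs is the usual longest-path solution of a max-plus linear recursion \cite{BCOQ92}, and the adversary of \cite{TL23} already uses successive two-packet runs. The linear program is a Lagrangian relaxation in the style of Whittle's relaxation for restless bandits \cite{Whittle88}. The proof of the factor two adapts the dual-balancing argument of Guha, Munagala and Shi \cite{GMS10}.

Section \ref{sec-2} gives the model and recalls Jiang's bound. The new bounds are presented in Section \ref{sec-3}, and their tightness is examined in Section \ref{sec-4}. Section \ref{sec-5} compares the results, and Section \ref{sec-6} concludes. The proofs are in the appendices.

\section{The LRQ Model and Preliminaries}\label{sec-2}

\subsection{Notation}

The shaper serves $n$ flows. Packets are numbered $j=1,2,\dots$ in queue order. Packet $j$ has arrival time $a^j\ge0$, departure time $d^j$ and length $l^j$. The sequence $a^j$ is non-decreasing, and simultaneous arrivals may be queued in any order. Flow parameters carry subscripts, and $(x)^+=\max\{x,0\}$.

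\subsection{Shaper and Flow Models}

Flow $f$ has shaping rate $r_f>0$. If packet $j$ belongs to $f$, and $i$ is the preceding packet of $f$, the LRQ shaper releases $j$ at time \cite{SS16, Jiang21}
\begin{equation}\label{eq-lrq}
d^j=\max\Big\{a^j,\ d^{j-1},\ d^i+\frac{l^i}{r_f}\Big\}.
\end{equation}
Terms that refer to non-existent packets are omitted.

Flow $f$ also has a rate $\rho_f>0$, a burst $\sigma_f$, and length limits $0<m_f\le L_f\le\sigma_f$. If no maximum length is specified, take $L_f=\sigma_f$.

\begin{definition}
An input is {\em admissible} if, for every flow $f$, its packet lengths lie in $[m_f,L_f]$ and it sends at most $\sigma_f+\rho_f t$ bits in any closed interval of length $t$. The {\em worst-case delay} $\Delta^*$ is the supremum of $d^j-a^j$ over all packets of all admissible inputs. The shaper is {\em stable} if $\Delta^*<\infty$.
\end{definition}

We will use the quantities
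\[
u_f=\frac{\rho_f}{r_f},\qquad
v_f=u_f\Big(1-\frac{m_f}{\sigma_f}\Big),\qquad
P_f=\frac{\sigma_f}{\rho_f},\qquad
\tau_f(x)=\frac{(x-\sigma_f)^+}{\rho_f}.
\]
Here $P_f$ is the time needed to refill the bucket of $f$, and $\tau_f(x)$ is the least time in which $f$ can send $x$ bits. We also write
\[
U=\sum_f u_f,\qquad \Delta_0=\sum_f\frac{\sigma_f-m_f}{r_f}=\sum_f v_fP_f .
\]
The possible total lengths of a sequence of packets of $f$ whose last packet has length $m_f$ form the set
\[
\mathcal{X}_f=\bigcup_{k=0}^{\infty}\big[(k+1)m_f,\ m_f+kL_f\big].
\]
We call $f$ {\em packable} if $\sigma_f\in\mathcal{X}_f$. This holds when $\sigma_f$ is a multiple of $m_f$. It also holds when $L_f\ge2m_f$, since then $[2m_f,\infty)\subseteq\mathcal{X}_f$.

\subsection{The Known Bound}

\begin{proposition}\label{pp-1}
{\em (Jiang \cite[Theorem 2]{Jiang21})} If $U\le1$, every packet $j$ of a flow $g$ satisfies $d^j-a^j\le\sum_f\sigma_f/r_f-l^j/r_g$.
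\end{proposition}

\section{Delay Bounds for Interleaved Shapers}\label{sec-3}

\subsection{Runs and Chains}

A {\em run} $R$ of flow $f$ consists of one or more successive packets of $f$. Packets of other flows may lie between them in the queue. Its {\em volume} $x(R)$ is its total length, and its {\em duration} $t(R)$ is the time between its first and last arrivals. If its last packet has length $l$, its {\em weight} is
\[
w(R)=\frac{x(R)-l}{r_f}.
\]
A {\em chain} is a non-empty finite sequence of runs in which the last packet of each run precedes, in queue order, the first packet of the next run. Its {\em span} $T$ is the time between its first and last arrivals. Its {\em value} is $\sum_R w(R)-T$.

\begin{lemma}\label{lm-chain}
{\em (Delay Representation)} The delay $d^j-a^j$ equals the largest value of a chain whose last packet is $j$.
\end{lemma}

Thus $\Delta^*$ is the supremum of the values of chains in admissible inputs. Upper bounds will follow from the next lemma. The second sum in it accounts for tokens that flow $g$ loses while another flow makes a long run.

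\begin{lemma}\label{lm-budget}
{\em (Budgets)} Consider a chain of span $T$ in an admissible input. Every run $R$ of a flow $f$ has $t(R)\ge\tau_f(x(R))$, and $\sum_R t(R)\le T$. Moreover, for every flow $g$,
\begin{equation}\label{eq-budget}
\sum_{R\text{ of }g}\frac{x(R)}{\rho_g}+\sum_{R\text{ not of }g}\big(t(R)-P_g\big)^+\le T+P_g .
\end{equation}
\end{lemma}

For lower bounds we build chains from blocks. A {\em block} is specified by a flow $f$, a volume $x\in\mathcal{X}_f$ and a start time $s\ge0$. It {\em ends} at $s+\tau_f(x)$, and we say that $f$ is {\em recovering} during $[s,s+x/\rho_f)$.

\begin{lemma}\label{lm-block}
{\em (Realization)} Consider a finite sequence of blocks. Suppose that no block starts before the preceding block ends, or while its flow is recovering from an earlier block. Then some admissible input contains a chain with one run for each block. That run has the start and end times of the block, and weight $(x-m_f)/r_f$.
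\end{lemma}

The lower bounds do not depend on ties. Adding $j\varepsilon$ to each $a^j$ removes all ties, preserves admissibility, and changes the value of a given chain by $O(\varepsilon)$.

\subsection{A Closed-Form Bound}

The first result strengthens both the condition and the conclusion of Proposition \ref{pp-1}.

\begin{theorem}\label{th-main}
{\em (Closed-Form Bound)} Suppose that
\begin{equation}\label{eq-cond}
\Gamma_0\equiv\sum_f\frac{\rho_f}{r_f}\Big(1-\frac{m_f}{\sigma_f}\Big)+\max_f\frac{\rho_f m_f}{r_f\sigma_f}\le1 .
\end{equation}
Then, for every admissible input, every packet $j$ of a flow $g$ satisfies
\begin{equation}\label{eq-db}
d^j-a^j\le\frac{\sigma_g-l^j}{r_g}+\sum_{f\ne g}\frac{\sigma_f-m_f}{r_f}.
\end{equation}
In particular $\Delta^*\le\Delta_0$. If in addition all flows are packable, then $\Delta^*=\Delta_0$.
\end{theorem}

For $n\ge2$ both improvements are strict: $\Gamma_0<U$, and (\ref{eq-db}) is smaller than Jiang's bound by $\sum_{f\ne g}m_f/r_f$.

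\subsection{A Bound from Linear Programming}

To weaken the condition further, we put a price $\lambda$ on time and a price $h_f$ on the budget (\ref{eq-budget}) of each flow $f$.

\begin{definition}
Non-negative prices $(\lambda,h)$ are {\em valid} if, for every flow $f$ and every $x\in\mathcal{X}_f$,
\begin{equation}\label{eq-price}
\frac{x-m_f}{r_f}\le\lambda\,\tau_f(x)+h_f\frac{x}{\rho_f}+\sum_{g\ne f}h_g\big(\tau_f(x)-P_g\big)^+ .
\end{equation}
Their {\em cost} is $\lambda+\sum_f h_f$. The {\em load} $\Gamma$ is the least cost of valid prices.
\end{definition}

\begin{theorem}\label{th-lp}
{\em (General Bound)} (i) Valid prices of cost at most $1$ give $\Delta^*\le\sum_f h_fP_f$. In particular, the shaper is stable if $\Gamma\le1$. (ii) Validity is equivalent to $O(n^2)$ explicit linear inequalities, so $\Gamma$ and the best bound in (i) are values of linear programs in $n+1$ variables. (iii) There holds $\Gamma\le\Gamma_0\le U$.
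\end{theorem}

\subsection{Interleaved Token-Bucket Shapers}

Now let the shaper enforce on flow $f$ a token bucket of rate $r_f$ and size $b_f\ge L_f$. The last term of (\ref{eq-lrq}) is then replaced by \cite{LB18}
\begin{equation}\label{eq-tb}
\max_i\Big\{d^i+\frac{x^{i,j}-b_f}{r_f}\Big\}.
\end{equation}
Here $i$ ranges over the earlier packets of $f$, and $x^{i,j}$ is the total length of the packets of $f$ from $i$ to $j$ inclusive.

\begin{corollary}\label{cor-tb}
{\em (Token-Bucket Shaper)} Let $\theta_f=\min\{1,b_f/\sigma_f\}$, and suppose that $\sum_f u_f(1-\theta_f)+\max_f u_f\theta_f\le1$. Then the delay of any admissible input in the interleaved token-bucket shaper is at most $\sum_f(\sigma_f-b_f)^+/r_f$. The bound is attained if every $\sigma_f$ is a sum of lengths from $[m_f,L_f]$.
\end{corollary}

\section{Tightness of the Bounds}\label{sec-4}

We return to the LRQ shaper.

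\subsection{A Converse}

\begin{theorem}\label{th-conv}
{\em (Necessary Condition)} If the shaper is stable, then $\Gamma\le2$. If it is stable and all flows are packable, then also $\sum_f v_f\le1$.
\end{theorem}

Multiplying all shaping rates by $\kappa$ divides $\Gamma$ by $\kappa$. So whenever the rates $r_f$ give bounded delay, Theorem \ref{th-lp} proves bounded delay for the rates $2r_f$. For packable flows, the sufficient condition (\ref{eq-cond}) differs from a necessary one only by the term $\max_f u_fm_f/\sigma_f$, which comes from a single flow.

\subsection{Exact Stability Regions}

In two cases, Theorem \ref{th-lp} loses nothing in either the condition or the bound.

\begin{theorem}\label{th-exact}
{\em (Sufficient and Necessary Condition)} Let $n\ge2$ and $L_f\ge2m_f$ for all $f$. Suppose that $n=2$, or that all $P_f$ are equal. Let $Q_f$ be the common value of $P_g$ over $g\ne f$, and put
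\[
\phi_f=Q_f\Big(u_f+\sum_{g\ne f}v_g-1\Big).
\]
Number the flows so that $\phi_1\ge\phi_2\ge\dots\ge\phi_n$. The shaper is stable if and only if $\max_f u_f\le1$ and $\phi_1+\phi_2\le0$. When it is stable, $\Delta^*=\Delta_0+(\phi_1)^+$.
\end{theorem}

For two such flows, the stability region is therefore
\[
u_1\le1,\qquad u_2\le1,\qquad u_1+u_2\le1+\frac{m_1/r_1+m_2/r_2}{\sigma_1/\rho_1+\sigma_2/\rho_2}.
\]

\subsection{The General Case}

For arbitrary parameters, the input rates $\rho_f$ decide whether $\Delta^*$ is finite, but they have limited influence on a finite value. In particular, $\Delta^*$ stays bounded as they approach the boundary of the stability region from inside.

\begin{theorem}\label{th-finite}
{\em (Delay of a Stable Shaper)} If the shaper is stable, then
\[
\sum_f\frac{\sigma_f-2m_f}{r_f}<\Delta^*\le\sum_f\frac{\sigma_f+m_f}{r_f}.
\]
\end{theorem}

Unless P${}={}$NP, no polynomial-time method closes the gaps in Theorems \ref{th-conv} and \ref{th-finite} completely.

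\begin{theorem}\label{th-hard}
{\em (Hardness)} Consider instances with rational parameters in which all packets have length $1$ and the number of flows is part of the input. (i) Deciding stability is strongly coNP-hard. (ii) Computing $\Delta^*$ is strongly NP-hard, even when $U\le1/2$.
\end{theorem}

\section{Discussion}\label{sec-5}

Table \ref{table-1} lists the delay bounds in order of weakening conditions.

\begin{table}[ht]
\footnotesize
\caption{Bounds on the worst-case delay of an interleaved LRQ shaper}
\label{table-1}
\begin{center}
\begin{tabular}{l||c|c|l}
\hline
Result & Condition & Bound on $\Delta^*$ & Tightness \\ \hline\hline
Jiang \cite{Jiang21} & $U\le1$ & $\sum_f\sigma_f/r_f-\min_f m_f/r_f$ & not attained if $n\ge2$ \\ \hline
Theorem \ref{th-main} & $\Gamma_0\le1$ & $\sum_f(\sigma_f-m_f)/r_f$ & exact for packable flows \\ \hline
Theorem \ref{th-lp} & $\Gamma\le1$ & $\sum_f h_fP_f$ & $\Delta^*=\infty$ if $\Gamma>2$ \\ \hline
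Theorem \ref{th-finite} & $\Delta^*<\infty$ & $\sum_f(\sigma_f+m_f)/r_f$ & within $3\sum_f m_f/r_f$ \\ \hline
\end{tabular}
\end{center}
\end{table}

The gain is largest when bursts consist of few packets. Let all packet lengths and shaping rates equal $1$. Take one flow with $(\sigma,\rho)=(2,1)$ and $n-1$ flows with $(\sigma,\rho)=(1,1/2)$. Then $\Gamma_0=1$, so Theorem \ref{th-main} gives $\Delta^*=1$ for every $n$. Proposition \ref{pp-1} does not apply for $n\ge2$, since $U=(n+1)/2$. If all shaping rates are multiplied by $(n+1)/2$ so that it does apply, its bound is $n$ times the true worst-case delay.

The gain is small when bursts are much longer than the shortest packets, and in that regime no large gain is possible. If the flows are packable and $m_f\le\varepsilon\sigma_f$ with $\varepsilon<1$, Theorem \ref{th-conv} shows that stability requires $U\le1/(1-\varepsilon)$.

\section{Conclusion}\label{sec-6}

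Expressing the delay of an interleaved LRQ shaper through chains of runs has led to a smaller delay bound under a weaker condition, and to a stability test that is necessary up to a factor of two in the shaping rates. The worst-case delay has been found exactly for packable flows under (\ref{eq-cond}), and for all shaping rates in the two cases of Theorem \ref{th-exact}. The general exact problem is computationally hard. We have not shown that the factor two is best possible, and it remains open whether the stability threshold can be approximated arbitrarily well in polynomial time.

\begin{thebibliography}{99}

\bibitem{SS16}
J.~Specht and S.~Samii.
\newblock Urgency-based scheduler for time-sensitive switched Ethernet networks.
\newblock In {\em 28th Euromicro Conference on Real-Time Systems}, 2016.

\bibitem{Qcr}
IEEE.
\newblock Bridges and bridged networks, amendment 34: Asynchronous traffic shaping.
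\newblock {\em IEEE Std 802.1Qcr-2020}, 2020.

\bibitem{LB18}
J.-Y. Le~Boudec.
\newblock A theory of traffic regulators for deterministic networks with application to interleaved regulators.
\newblock {\em IEEE/ACM Transactions on Networking}, 26(6):2721--2733, 2018.

\bibitem{TL20}
L.~Thomas and J.-Y. Le~Boudec.
\newblock On time synchronization issues in time-sensitive networks with regulators and nonideal clocks.
\newblock arXiv:2002.04269, 2020.

\bibitem{TML22}
L.~Thomas, A.~Mifdaoui, and J.-Y. Le~Boudec.
\newblock Worst-case delay bounds in time-sensitive networks with packet replication and elimination.
\newblock arXiv:2110.05808, 2021.

\bibitem{TL23}
L.~Thomas and J.-Y. Le~Boudec.
\newblock Network-calculus service curves of the interleaved regulator.
\newblock arXiv:2305.18036, 2023 (whose numbering we use). Journal version in {\em Performance Evaluation}, 2024.

\bibitem{Jiang21}
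Y.~Jiang.
\newblock Some properties of length rate quotient shapers.
\newblock arXiv:2107.05021, July 2021.

\bibitem{BCOQ92}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\newblock {\em Synchronization and Linearity}.
\newblock Wiley, 1992.

\bibitem{Whittle88}
P.~Whittle.
\newblock Restless bandits: Activity allocation in a changing world.
\newblock {\em Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem{GMS10}
S.~Guha, K.~Munagala, and P.~Shi.
\newblock Approximation algorithms for restless bandit problems.
\newblock {\em Journal of the ACM}, 58(1), 2010. arXiv:0711.3861.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lm-chain}}

Take a chain from packet $k$ to packet $j$. By (\ref{eq-lrq}), the last packet of a run $R$ departs at least $w(R)$ after its first packet. Departures follow queue order, and $d^k\ge a^k$. Hence
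\begin{equation}\label{eq-path}
d^j\ge a^k+\sum_R w(R).
\end{equation}
Subtracting $a^j$ shows that the delay is at least the value of the chain.

We show by induction on $j$ that some chain ending at $j$ gives equality in (\ref{eq-path}). If $d^j=a^j$, which includes the case $j=1$, take the single run $\{j\}$. If $d^j=d^{j-1}$, append the run $\{j\}$, of weight zero, to the chain for $j-1$. Otherwise $d^j=d^i+l^i/r_f$, where $i$ is the preceding packet of the same flow $f$. Then add $j$ to the last run of the chain for $i$, which raises its weight by $l^i/r_f$.

\section{Proof of Lemma \ref{lm-budget}}

Admissibility gives $x(R)\le\sigma_f+\rho_f t(R)$, that is, $t(R)\ge\tau_f(x(R))$. The time intervals of the runs follow one another, so $\sum_R t(R)\le T$.

Fix $g$. Suppose that $k$ runs not of $g$ have duration above $P_g$, and let $S$ be their total duration. The second sum in (\ref{eq-budget}) equals $S-kP_g$. These runs cut the rest of the chain into $k+1$ possibly empty groups, which lie in $k+1$ closed intervals of total length $T-S$. By admissibility of $g$ on each interval, the first sum in (\ref{eq-budget}) is at most $(k+1)P_g+T-S$. Adding the two proves (\ref{eq-budget}).

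\section{Proof of Lemma \ref{lm-block}}

Split each block $(f,x,s)$ into packets with lengths in $[m_f,L_f]$, the last of length $m_f$. Let the packet that brings the cumulative volume of the block to $y$ arrive at $s+\tau_f(y)$. Queue the packets block by block. Since $L_f\le\sigma_f$, the first packet arrives at $s$. The last arrives at $s+\tau_f(x)$. So the blocks form a chain as stated.

It remains to check admissibility. For a packet $j$ with cumulative volume $y$, put $z^j=s+y/\rho_f$. Since $l^j\le\min\{y,\sigma_f\}$,
\[
z^j-P_f\le a^j\le z^j-l^j/\rho_f .
\]
The intervals $[z^j-l^j/\rho_f,\,z^j)$ of the packets of a block partition its recovery period. Hence, over all packets of $f$, these intervals are disjoint and in queue order. The packets of $f$ from $i$ to $j$ therefore have total length at most
\[
\rho_f\big(z^j-(z^i-l^i/\rho_f)\big)\le\rho_f(a^j+P_f-a^i)=\sigma_f+\rho_f(a^j-a^i).
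\]

\section{Proof of Theorem \ref{th-main}}

For every real $x$, the definition of $v_f$ gives
\begin{equation}\label{eq-id}
\frac{x-m_f}{r_f}=v_f\frac{x}{\rho_f}+(u_f-v_f)\frac{x-\sigma_f}{\rho_f}
\le v_f\frac{x}{\rho_f}+(u_f-v_f)\,\tau_f(x).
\end{equation}
Let $\lambda=\max_f(u_f-v_f)$, so that $\Gamma_0=\lambda+\sum_f v_f$. Take a chain of span $T$ ending at packet $j$. Every run $R$ of a flow $f$ has $w(R)\le(x(R)-m_f)/r_f$. For the last run, the two sides differ by $(l^j-m_g)/r_g$. By (\ref{eq-id}) and Lemma \ref{lm-budget},
\begin{align*}
\sum_R w(R)+\frac{l^j-m_g}{r_g}
&\le\sum_f v_f\sum_{R\text{ of }f}\frac{x(R)}{\rho_f}+\lambda\sum_R t(R)\\
&\le\sum_f v_f(T+P_f)+\lambda T=\Gamma_0T+\Delta_0 .
\end{align*}
As $\Gamma_0\le1$, the value of the chain is at most $\Delta_0-(l^j-m_g)/r_g$. Lemma \ref{lm-chain} now gives (\ref{eq-db}).

If all flows are packable, let each flow in turn send a block of volume $\sigma_f$ at time $0$. By Lemma \ref{lm-block}, this gives a chain of span $0$ and value $\Delta_0$.

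\section{Proof of Theorem \ref{th-lp}}

(i) Consider a run $R$ of $f$ whose last packet has length $l$, and put $x=x(R)-l+m_f$. Then $x\in\mathcal{X}_f$ and $w(R)=(x-m_f)/r_f$. Also $x\le x(R)$, so $\tau_f(x)\le t(R)$. Thus (\ref{eq-price}) gives
\[
w(R)\le\lambda\,t(R)+h_f\frac{x(R)}{\rho_f}+\sum_{g\ne f}h_g\big(t(R)-P_g\big)^+ .
\]
Sum over the runs of a chain. The coefficient of each $h_g$ is the left side of (\ref{eq-budget}). Hence
\[
\sum_R w(R)\le\lambda T+\sum_g h_g(T+P_g)\le T+\sum_g h_gP_g ,
\]
and Lemma \ref{lm-chain} applies.

(ii) Fix $f$. Both sides of (\ref{eq-price}) are continuous and piecewise affine on $[m_f,\infty)$. The possible breakpoints are $\sigma_f$ and $\sigma_f+\rho_fP_g$ for $g\ne f$, and they do not depend on the prices. The set $\mathcal{X}_f$ is closed and unbounded. On each bounded closed piece that meets $\mathcal{X}_f$, it suffices to impose (\ref{eq-price}) at the least and the greatest point of $\mathcal{X}_f$ in the piece. On the unbounded piece, (\ref{eq-price}) is equivalent to its instance at the least such point together with the slope condition $u_f\le\lambda+\sum_g h_g$. These points are found by integer division by $m_f$ and $L_f$. This gives at most $2n+2$ inequalities per flow.

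(iii) By (\ref{eq-id}), the prices $h_f=v_f$ and $\lambda=\max_f(u_f-v_f)$ are valid. Their cost is $\Gamma_0$, and $\Gamma_0\le\sum_f v_f+\sum_f(u_f-v_f)=U$.

\section{Proof of Corollary \ref{cor-tb}}

Give a run $R$ of $f$ the weight $w'(R)=(x(R)-b_f)^+/r_f$. We claim that for every $j$ there is a chain from some packet $k$ to $j$ with $d^j\le a^k+\sum_R w'(R)$. The induction is as for Lemma \ref{lm-chain}, except when $d^j$ equals the term of (\ref{eq-tb}) for some $i$. In that case, extend the last run of the chain for $i$ up to $j$. If its volume was $x$, it becomes $x-l^i+x^{i,j}$. Since $x-l^i\ge(x-b_f)^+$, its weight rises by at least $(x^{i,j}-b_f)/r_f$. This proves the claim.

Apply (\ref{eq-id}) with $\theta_f\sigma_f\le b_f$ in place of $m_f$. Its right side is non-negative for $x\ge0$, so
\[
w'(R)\le u_f(1-\theta_f)\frac{x(R)}{\rho_f}+u_f\theta_f\,t(R).
\]
Summing with Lemma \ref{lm-budget} and using the assumed condition bounds the delay by $\sum_f u_f(1-\theta_f)P_f=\sum_f(\sigma_f-b_f)^+/r_f$.

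For attainment, let each flow in turn send $\sigma_f$ bits at time $0$. By (\ref{eq-tb}) and the FIFO order, the last packet of $f$ departs at least $(\sigma_f-b_f)^+/r_f$ after its first, and these waits add up.

\section{Proof of Theorem \ref{th-conv}}

Define
\[
\eta_f(x)=\frac{\rho_f}{x}\Big(\frac{x-m_f}{r_f}-\tau_f(x)\Big),\qquad H_f=\sup_{x\in\mathcal{X}_f}\eta_f(x).
\]
Then $0=\eta_f(m_f)\le H_f\le u_f$. The prices $\lambda=1$ and $h_f=H_f$ are valid, so $\Gamma\le1+\sum_f H_f$. For a packable flow, $H_f\ge\eta_f(\sigma_f)=v_f$. Both assertions therefore follow once we show that $\sum_f H_f>1$ implies instability.

Suppose that $\sum_f H_f>1$, and keep only the flows with $H_f>0$. Choose $x_f\in\mathcal{X}_f$ such that each $\eta_f(x_f)>0$ and $\eta\equiv\sum_f\eta_f(x_f)>1$. We build blocks greedily, always using volume $x_f$ for flow $f$. Start with any block at time $0$. When a block ends, wait until the first moment, possibly the present one, at which some flow is not recovering. Start a block of that flow. Stop after $K$ blocks, and apply Lemma \ref{lm-block}.

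Let $N_f$ be the number of blocks of $f$, and let $I$ be the total waiting time. The span is $I+\sum_f N_f\tau_f(x_f)$. So the chain has value $S-I$, where
\[
S=\sum_f\eta_f(x_f)\,\frac{N_fx_f}{\rho_f}.
\]
While we wait, every flow is recovering. Hence $I\le N_fx_f/\rho_f$ for every $f$, which gives $\eta I\le S$. The value is thus at least $(1-1/\eta)S$, and this tends to infinity with $K$.

\section{Proof of Theorem \ref{th-exact}}

Since $\sigma_f\ge L_f\ge2m_f$, every $x\ge\sigma_f$ belongs to $\mathcal{X}_f$. For $t\ge0$, a block of volume $\sigma_f+\rho_ft$ has duration $t$ and weight $v_fP_f+u_ft$, and its recovery period has length $P_f+t$. We call it a $t$-block.

{\em Necessity.} If $u_f>1$, a single $t$-block of $f$ has a value that tends to infinity with $t$. Next, consider a round consisting of the following blocks, back to back: a $Q_1$-block of flow 1, a $0$-block of every flow $g\ge3$, a $Q_2$-block of flow 2, and again a $0$-block of every flow $g\ge3$. Since $P_1=Q_2$ and $P_2=Q_1$, flows 1 and 2 recover in exactly the length $Q_1+Q_2$ of a round. Flows $g\ge3$ exist only if all $P_f$ are equal, and then they also recover in time. So the round may be repeated. By Lemma \ref{lm-block}, $K$ rounds have value
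\[
K\Big[v_1Q_2+u_1Q_1+v_2Q_1+u_2Q_2+(Q_1+Q_2)\Big(\sum_{g\ge3}v_g-1\Big)\Big]=K(\phi_1+\phi_2).
\]
Stability therefore requires $\phi_1+\phi_2\le0$.

{\em Sufficiency and the value of $\Delta^*$.} Assume that $\max_f u_f\le1$ and $\phi_1+\phi_2\le0$. If $\phi_1\le0$, then (\ref{eq-cond}) holds, and Theorem \ref{th-main} gives $\Delta^*=\Delta_0$. If $\phi_1>0$, set
\[
h_1=v_1+\frac{\phi_1}{P_1},\qquad h_g=v_g\quad(g\ne1),\qquad \lambda=1-\sum_f h_f .
\]
For $g\ne1$ we have $Q_g=P_1$, and so $u_g-v_g-\lambda=(\phi_1+\phi_g)/P_1\le0$. Hence $\lambda>0$, and (\ref{eq-id}) gives (\ref{eq-price}) for flow $g$.

For flow 1, (\ref{eq-price}) holds on $[m_1,\sigma_1]$ by (\ref{eq-id}), because $h_1\ge v_1$. At $x=\sigma_1+\rho_1Q_1$, its right side is
\[
(\lambda+h_1)Q_1+h_1P_1=\Big(1-\sum_{g\ne1}v_g\Big)Q_1+v_1P_1+\phi_1=v_1P_1+u_1Q_1 ,
\]
which equals its left side. Between $\sigma_1$ and this point, both sides are affine. Beyond it, the right side has slope $1/\rho_1\ge1/r_1$. So the prices are valid and have cost $1$. Theorem \ref{th-lp} gives $\Delta^*\le\Delta_0+\phi_1$.

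For the matching input, send back to back a $0$-block of every $g\ne1$, a $Q_1$-block of flow 1, and again a $0$-block of every $g\ne1$. Lemma \ref{lm-block} applies because $P_g=Q_1$. The value is
\[
2Q_1\sum_{g\ne1}v_g+v_1P_1+u_1Q_1-Q_1=\Delta_0+\phi_1 .
\]

\section{Proof of Theorem \ref{th-finite}}

For the lower bound, let each flow in turn send a block of volume $m_f\lfloor\sigma_f/m_f\rfloor$ at time $0$. The span is $0$, and the block of $f$ has weight greater than $(\sigma_f-2m_f)/r_f$.

For the upper bound, suppose that some chain has value $\sum_f(\sigma_f+m_f)/r_f+\delta$ with $\delta>0$. Delete the packets outside the chain, and shift time so that it occupies $[0,T]$. From each flow $f$ remove the first $\sigma_f$ bits, or all bits if there are fewer. This may shorten one packet. If that packet becomes shorter than $m_f$, remove it as well. At most $\sigma_f+m_f$ bits of $f$ are removed. What remains of each run is a run or is empty, and its weight falls by at most the number of bits removed from it divided by $r_f$. The trimmed chain therefore has total weight at least $T+\delta$.

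In the trimmed chain, flow $f$ is still admissible, and it sends at most $\rho_ft$ bits in $[0,t]$ for every $t$. Queue $K$ copies of this chain one after another, shifted by $0,T,\dots,(K-1)T$. Consider the packets of $f$ from local time $s$ in one copy to local time $t$ in the $k$-th following copy, where $k\ge1$. Their total length is at most
\[
\sigma_f+\rho_f(T-s)+(k-1)\rho_fT+\rho_ft=\sigma_f+\rho_f(kT+t-s).
\]
So the concatenation is admissible. It is a chain of span at most $KT$, and its value is at least $K\delta$. Since $K$ is arbitrary, this contradicts stability.

\section{Proof of Theorem \ref{th-hard}}

We reduce from 3-\textsc{Partition}, which is strongly NP-complete \cite{GJ79}. An instance consists of positive integers $c_1,\dots,c_{3q},B$ with $B/4<c_i<B/2$ and $\sum_i c_i=qB\equiv M$. The question is whether the $c_i$ can be split into $q$ triples of sum $B$. We may assume that $q\ge8$ and, after scaling, that $B\ge12$.

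{\em Construction.} Two parameters $p\ge M$ and $\kappa\ge1$ will be chosen below. Put $c_0=0$, $p_0=B$, and $p_i=p$ for $i\ge1$. Note that $p_i\ge8(c_i+1)$ for all $i$. The flows $i=0,\dots,3q$ have packets of length $1$ and
\[
\rho_i=\frac{2}{p_i},\qquad \sigma_i=2-\frac{2c_i}{p_i}\ge1,\qquad r_i=\frac{\kappa}{c_i+1}.
\]
With the choices below, all numerators and denominators are polynomial in $M$. Any $k\ge2$ packets of flow $i$ span a time of at least
\begin{equation}\label{eq-span}
\tau_i(k)=(k-2)p_i/2+c_i .
\end{equation}
A block of volume $2$ has duration $c_i$, weight $(c_i+1)/\kappa$, and a recovery period of length $p_i$.

If a partition exists, define a {\em round} as follows. For each triple in turn, send back to back a block of volume $2$ of flow $0$ and one of each of the three flows in the triple. A round lasts $M$ and has weight $(M+4q)/\kappa$. Its blocks of flow $0$ are spaced by $B$.

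{\em An estimate for all chains.} Take a chain of an admissible input, occupying $[0,T]$ and having total weight $W$. Call a run of exactly two packets a {\em pair}. Let the pairs of flow $i$ occupy the intervals $[s_k,e_k]$, $k=1,\dots,N_i$, and give the $k$-th pair the {\em mark}
\[
z_k=\max_{k'\le k}\{s_{k'}+(k-k')p_i\}.
\]
Successive marks of flow $i$ differ by at least $p_i$. Applying (\ref{eq-span}) to the $2(k-k'+1)$ packets of pairs $k',\dots,k$ shows that $s_k\le z_k\le e_k-c_i$. Call $[z_k,z_k+c_i)$ the {\em core} of the pair. As the runs of a chain follow one another, the cores are disjoint, and no mark of flow $0$ lies in the interior of a core.

Let $Z$ be the part of $[0,T]$ outside all cores. Its measure is $|Z|=T-\sum_i N_ic_i$. Runs of one packet have weight zero. A run $R$ of $k\ge3$ packets of flow $i$ satisfies
\[
\kappa\,w(R)=(k-1)(c_i+1)\le2(k-2)\,p_i/8\le t(R)/2 ,
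\]
and the durations of such runs sum to at most $|Z|$. Hence
\begin{equation}\label{eq-W}
\kappa W\le\sum_{i=0}^{3q}N_i(c_i+1)+\frac{|Z|}{2}=T+\sum_{i=0}^{3q}N_i-\frac{|Z|}{2}.
\end{equation}

{\em Claim: if flow $0$ has marks $y_0<\dots<y_q$ with $y_q-y_0<M+1$ and $|Z\cap[y_0,y_q]|<1$, then a partition exists.} Each interval $[y_k,y_{k+1})$ has length at least $B$, and hence less than $B+1$. It contains every core that meets it. The total length of those cores is an integer strictly between $B-1$ and $B+1$, so it is $B$. There are then exactly three non-empty cores in each interval. Two non-empty cores of the same flow $i$ would force $y_q-y_0\ge p+c_i\ge M+1$. So each of the flows $1,\dots,3q$ appears exactly once, which proves the claim.

{\em Part (i).} Choose $p=M$ and $\kappa=1+4/B-1/(2M^2)$. If a partition exists, Lemma \ref{lm-block} allows the round to be repeated indefinitely. Each round adds $(M+4q)/\kappa-M>0$ to the value, so the shaper is unstable.

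Suppose that no partition exists, and take any chain. Let $Y_i$ be the part of $[0,T]$ not covered by the intervals $[z,z+p_i)$, where $z$ ranges over the marks of flow $i$. These intervals are disjoint and lie in $[0,T+p_i]$, so $N_ip_i\le T+p_i-|Y_i|$. Put $E=Z\cup\bigcup_i Y_i$. Since $\sum_i1/p_i=4/B$ and $p_i\le M$, (\ref{eq-W}) gives
\begin{equation}\label{eq-E}
\kappa W\le(1+4/B)T+3q+1-|E|/M .
\end{equation}

We show that every interval $[y,y+2M]\subseteq[0,T]$ meets $E$ in measure at least $1$. Suppose not. Then some point of $[y+B,y+B+1]$ is outside $Y_0$, so flow $0$ has a mark $y_0\in(y,y+B+1]$. The interval $J=[y_0,y_0+M+1)$ lies in $[y,y+2M]$, and hence $|J\setminus Y_0|>qB$. Each mark of flow $0$ covers a length $B$, and its marks before $y_0$ cover nothing in $J$. So $J$ contains at least $q+1$ marks of flow $0$. The claim then yields a partition, a contradiction.

It follows that $|E|\ge T/(2M)-1$. With (\ref{eq-E}), this gives $\kappa W\le\kappa T+3q+2$. Thus $\Delta^*\le3q+2$. The shaper is stable exactly when no partition exists.

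{\em Part (ii).} Choose $p=8M$ and $\kappa=1$. Then $U=1/4+11/(4B)\le1/2$. If a partition exists, one round followed by one more block of volume $2$ of flow $0$ has value $4q+1$.

Conversely, suppose that some chain has value $W-T>4q+1/2$. Admissibility gives
\[
W\le\sum_i(c_i+1)(2+\rho_iT)\le2(M+3q+1)+T/2\le4M+T/2 ,
\]
so $T<8M$. Hence $N_i\le1$ for $i\ge1$. This gives $T\le M+|Z|$, and so $N_0\le q+1+\lfloor|Z|/B\rfloor$. By (\ref{eq-W}),
\[
4q+\frac12<3q+N_0-\frac{|Z|}{2}\le4q+1+\Big\lfloor\frac{|Z|}{B}\Big\rfloor-\frac{|Z|}{2}.
\]
As $B\ge12$, this forces $|Z|<1$, and then $N_0=q+1$ and $T<M+1$. By the claim, a partition exists. Therefore $\Delta^*\ge4q+1$ if a partition exists, and $\Delta^*\le4q+1/2$ otherwise.

\end{document}
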